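# The Price of Privacy for Causal Inference at Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise models make it possible to tell cause from effect in observational data. Kusner, Sun, Sridharan and Weinberger showed how to do this with differential privacy for a training set and a test set. Their approach hides the influence of each record on the regression residuals, which is most costly when the residuals are small. We determine how far any private method can go in this regime. Suppose that the effect is an $s$-smooth non-linear function of the cause, $s>1$, plus noise of small size $\sigma$. Their HSIC procedure, with fixed Gaussian kernels, needs $\Omega(1/(\epsilon\sigma))$ records. We prove that the optimal number is of order

$$\frac1\epsilon+\Big(\epsilon\sigma\,\log^{\lfloor s\rfloor-1}(e+\epsilon^s/\sigma)\Big)^{-1/(s+1)}.$$

We also find the optimal error exponent, up to constants, when the two sets have different sizes and privacy budgets. The lower bound covers all algorithms, and a rank-based score of constant sensitivity attains it.

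## 1 Introduction

Whether $X$ causes $Y$ or $Y$ causes $X$ must often be decided without an experiment. The additive noise model (ANM) [9] gives a criterion for this decision. One regresses each variable on the other and prefers the direction in which the residuals look independent of the input.

The records used for such a decision are often personal. Kusner et al. [14] gave the first differentially private version of the procedure. They bound the sensitivity of several dependence scores to the test set and, through the stability of kernel ridge regression, to the training set. The inferred direction survives the added noise when the margin between the two scores is large compared with their sensitivity.

This leaves open how large the ratio of margin to sensitivity can be made by a better score, a better regression method, or a different use of the two sets. The question is sharpest when the effect is nearly a function of the cause. The ANM's evidence then lies in residuals of size $\sigma$, and both regression error and privacy noise can drown it.

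We determine the best ratio, and with it the optimal sample size and error exponent. To our knowledge, no matching bounds in $\sigma$ for the causal direction have been published, even without privacy. Table 1 summarizes the outcome. At low noise, privacy costs a factor $\epsilon^{-1/(s+1)}$ instead of the generic $\epsilon^{-1}$. Moreover, the direction can be found privately from polynomially fewer records than are needed to estimate typical residuals without privacy.

**Table 1.** Sample sizes for constant error when $\sigma\le\epsilon^s$, with logarithms omitted.

| Task and method | Records |
|---|---|
| Private direction, HSIC procedure of [14] with fixed Gaussian kernels | $\Omega((\epsilon\sigma)^{-1})$ |
| Non-private regression to accuracy $\sigma$, any method | $\Omega(\sigma^{-1/s})$ |
| Private direction, subsample-and-aggregate over an optimal test | $O(\epsilon^{-1}\sigma^{-1/(s+1)})$ |
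| **Private direction, optimal** | $\Theta((\epsilon\sigma)^{-1/(s+1)})$ |

## 2 Related Work

Hoyer et al. [9] established generic identifiability of ANMs, and Kpotufe et al. [13] proved consistency of regression followed by scoring. Nearly deterministic relations were studied by Daniušis et al. [4] and Blöbaum et al. [3]. They postulate that the function is unrelated to the distribution of the cause, which we do not assume. We use a fact familiar from that work: in the wrong direction, small noise is rescaled by the local slope.

On the privacy side, Kalemaj et al. [10] build conditional independence tests on the residual bound of [14]. Kim and Schrab [11] give optimal private HSIC tests for directly observed variables. Subsample-and-aggregate [15] privatizes any binary decision at the cost of a factor $O(1/\epsilon)$ in sample size. Our lower bound uses the principle of Acharya et al. [1] that private tests cannot separate samples that are close in expected Hamming distance. Their results on discrete testing also show a fractional power of $1/\epsilon$.

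The closest statistical work concerns variance estimation. Residuals from local interpolation go back to Gasser et al. [8], and Shen et al. [16] analyze the gain from unusually close inputs. Aronow and Lopatto [2] and Dobriban et al. [5] correct close pairs with a local polynomial at a second scale. Our residual is a version of their idea. Kotekal and Kundu [12] find optimal rates for testing heteroscedasticity on a grid. These papers work at a fixed noise scale and treat neither privacy nor causal direction.

## 3 Background

Fix $s>1$ and put $k=\lfloor s\rfloor$, $q=\lceil s\rceil$ and $\beta=\min(1,s-1)$. For a function on an interval, $\|f\|_s$ is the largest of the sup norms of $f,\dots,f^{(q-1)}$ and the Hölder constant of $f^{(q-1)}$ with exponent $s-q+1$. Fix also $L\ge L_0(s)$, where $L_0(s)$ is large enough for the construction in Section 4.1. Positive constants $c,C$ depend only on $s$ and $L$ unless stated otherwise.

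### 3.1 Additive Noise Model

**Definition 1.** The class $\mathcal P_{X\to Y}(\sigma)$ consists of the laws of $(X,Y)$ with $Y=f(X)+\sigma N$ and $N$ independent of $X$, where:

1. $X$ has a density $p$ carried by a closed interval $I\subseteq[-1,1]$, on which $1/L\le p\le L$ and $|p(x)-p(x')|\le L|x-x'|^\beta$;
2. $\|f\|_s\le L$ on $I$, and $\max_I f'-\min_I f'\ge 1/L$;
3. $N$ has a density $\varphi$ with $\varphi(z)\le L/(1+z^2)$.

Exchanging the variables gives $\mathcal P_{Y\to X}(\sigma)$.

All of $I,p,f,\varphi$ are unknown. The function need not be monotone, and the noise may have heavy tails.

### 3.2 Inferring Causality

An algorithm receives $n\ge1$ training records and $m\ge1$ test records, all i.i.d., and outputs a direction. It may use the two sets in any way. Its **error** is its worst-case probability of a wrong answer over $\mathcal P_{X\to Y}(\sigma)\cup\mathcal P_{Y\to X}(\sigma)$.

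Our bounds involve the distribution function $\psi$ of a product of $k$ independent uniform variables on $[0,1]$:

$$\psi(t)=t\sum_{j=0}^{k-1}\frac{\log^j(1/t)}{j!}\quad(0<t\le1),\qquad \psi(t)=1\quad(t\ge1).$$

This function is concave, so $\psi(Kt)\le K\psi(t)$ for $K\ge1$. Also $\psi(t)\ge\min(1,t)$. Define the **effective sample size**

$$M(n)=n\,\psi(n^s\sigma).$$

It satisfies

$$K\,M(n)\le M(Kn)\le K^{s+1}M(n)\qquad(K\ge1).\tag{1}$$

### 3.3 Differential Privacy

**Definition 2** ([6, 14]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private for the training set if

$$\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta$$

for every event $O$ whenever $D,D'$ differ in one training record. The training sensitivity of a real function $G$ is the supremum of $|G(D)-G(D')|$ over such pairs. The test set versions are defined in the same way.

We allow separate parameters $(\epsilon_{\rm tr},\delta_{\rm tr})$ and $(\epsilon_{\rm te},\delta_{\rm te})$. A public set corresponds to $\delta=1$. Adding independent Laplace noise of scale $\Delta/\epsilon$ to each coordinate of a vector with $\ell_1$ sensitivity $\Delta$ gives $(\epsilon,0)$-privacy [6].

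## 4 Limits of Training and Test Set Privacy

We construct two random ANMs with opposite directions and show that no score can separate them by much more than its sensitivity times $M$. We then apply this to arbitrary private algorithms and examine the HSIC procedure. Throughout this section $\sigma\le1/2$.

### 4.1 Hard Instances

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and zero outside $(-1,1)$. Let $\pi$ be a smooth density on $\mathbb R^{k+1}$ supported in the unit ball. Put $\theta=(s+k+1)/2$, so that $s<\theta<k+1$. For an integer $R\ge1$ define

$$W_R(x)=c_0R^{-s}\sum_{j\ge1}2^{-j\theta}\sum_{l\in\mathbb Z}\chi(2^jRx-l)\sum_{r=0}^k\xi_{j,l,r}\,(2^jRx-l)^r,$$

where the blocks $\xi_{j,l}\in\mathbb R^{k+1}$ are independent with density $\pi$.

At most two blocks of level $j$ are nonzero at any point. For $i\le q$, the $i$th derivative of that level is therefore bounded by $Cc_0R^{-s}2^{-j\theta}(2^jR)^i$. Hence its $\|\cdot\|_s$ norm is at most $Cc_02^{-j(\theta-s)}$. We choose $c_0=c_0(s)$ so that $\|W_R\|_s\le1/100$ on $\mathbb R$ whenever all blocks lie in the closed unit ball.

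Let $f_0(x)=x/2+x^2/6$ on $J=[-\frac12,\frac12]$, continued affinely to a $C^1$ function on $\mathbb R$. With independent copies $W,W'$, set

$$f=f_0+W_n+W'_m .$$

Draw $U_i$ uniformly from $J$. Draw $N_i$ from any fixed noise law allowed by Definition 1 with $\mathbb EN=0$ and $\mathbb EN^2\le1$, for example the standard Gaussian. All draws are independent. The datasets $D^\to$ and $D^\leftarrow$ have records

$$z_i^\to=(U_i,\ f(U_i)+\sigma N_i),\qquad z_i^\leftarrow=(U_i+\sigma N_i,\ f(U_i)).$$

We always have $\frac14\le f'\le\frac34$ and $f'(\frac12)-f'(-\frac12)\ge\frac14$. So $g=f^{-1}$ has $\|g\|_s\le C(s)$ on $f(J)\subset[-1,1]$, and $g'$ varies there by at least $\frac14$. In $D^\leftarrow$ we have $X=g(Y)+\sigma N$, and $Y$ has density $g'$. Given $f$, the two datasets are thus i.i.d. samples from members of $\mathcal P_{X\to Y}(\sigma)$ and $\mathcal P_{Y\to X}(\sigma)$ respectively.

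### 4.2 Arbitrary Scores

**Theorem 1.** *If a measurable function $G$ has training sensitivity $\Delta_{\rm tr}$ and test sensitivity $\Delta_{\rm te}$, then*

$$|\mathbb EG(D^\to)-\mathbb EG(D^\leftarrow)|\le C\big(\Delta_{\rm tr}M(n)+\Delta_{\rm te}M(m)\big).$$

The proof is in Appendix A. It removes the noise from one record at a time. A change of size $\sigma$ in one record can usually be attributed to a change in $f$ that affects no other record. This fails only when the product of the distances to the nearest neighbors is very small, which is how $\psi$ arises.

Taking $G$ to be the difference of the two scores bounds the expected margin of every dependence score, combined with every regression method. The theorem also applies to algorithms that use no scores.

**Theorem 2.** *Put $\bar\epsilon=\min(1,\epsilon+\delta)$ for each set. Every private algorithm has error at least*

$$\tfrac12-C\big(\bar\epsilon_{\rm tr}M(n)+\bar\epsilon_{\rm te}M(m)\big).$$

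*If $\delta_{\rm tr}=\delta_{\rm te}=0$, its error is also at least*

$$\tfrac1{4e}\exp\!\big(-C(\epsilon_{\rm tr}M(n)+\epsilon_{\rm te}M(m))\big).$$

*Proof.* Let $\Phi(D)$ be the probability of the output $Y\to X$, and suppose the error is at most $\alpha\in(0,\frac12]$. Then $\mathbb E\Phi(D^\to)\le\alpha$ and $\mathbb E\Phi(D^\leftarrow)\ge1-\alpha$.

Privacy gives $\Phi(D')\ge e^{-\epsilon}(\Phi(D)-\delta)\ge\Phi(D)-\epsilon-\delta$ for neighbors. So $\Phi$ has sensitivities at most $\bar\epsilon_{\rm tr}$ and $\bar\epsilon_{\rm te}$, and Theorem 1 gives the first bound.

Under pure privacy, $G=\log\max(\Phi,\alpha)$ has sensitivities at most $\epsilon_{\rm tr}$ and $\epsilon_{\rm te}$. Jensen's inequality gives $\mathbb EG(D^\to)\le\log(2\alpha)$. Markov's inequality gives $\Pr[\Phi(D^\leftarrow)<\frac12]\le2\alpha$, so

$$\mathbb EG(D^\leftarrow)\ge-\log2-2\alpha\log(1/\alpha)\ge-\log2-1.$$

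Theorem 1 now gives the second bound. ∎

### 4.3 HSIC Score

The HSIC procedure of [14] minimizes $\frac\lambda2\|w\|^2+\frac1n\sum_i(\langle w,\phi(x_i)\rangle-y_i)^2$ on the training set, with $\lambda\le1$. For $m\geq2$, its score is $\operatorname{tr}(K_1HK_2H)/(m-1)^2$. Here $K_1,K_2$ are the Gram matrices of the test inputs and test residuals, and $H$ is the centering matrix. It computes this score in both directions and adds Laplace noise.

**Theorem 3.** *Suppose all kernels are Gaussian with fixed bandwidths and the Laplace noise has scale $\Lambda$. Then the error of this procedure is at least $\frac12-C\sigma/(\lambda^{3/2}\Lambda)$, where $C$ depends only on the bandwidths.*

*Proof.* Take $N$ uniform on $[-1,1]$ and use the same $f,U_i,N_i$ in $D^\to$ and $D^\leftarrow$. All records lie in $[-1,1]^2$, and corresponding coordinates differ by at most $\sigma$.

The ridge solution is $w=(\Sigma+\lambda/2)^{-1}b$, where $\Sigma=\frac1n\sum\phi(x_i)\otimes\phi(x_i)$ and $b=\frac1n\sum y_i\phi(x_i)$. Comparison with $w=0$ gives $\|w\|\le\sqrt{2/\lambda}$. Since $\phi$ is Lipschitz, $\Sigma$ and $b$ differ by $O(\sigma)$ between the two datasets. Thus

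$$\|w-w'\|=\big\|(\Sigma+\lambda/2)^{-1}\big(b-b'-(\Sigma-\Sigma')w'\big)\big\|\le C\sigma\lambda^{-3/2}.$$

Every residual and every Gram matrix entry therefore changes by $O(\sigma\lambda^{-3/2})$. The centered Gram matrices have entries bounded by $4$, so the same holds for the score, in either direction. Finally, shifting Laplace noise by $d$ changes its law by at most $|d|/\Lambda$ in total variation. ∎

The training set calibration in [14] has $\Lambda\asymp\sqrt m/(n\epsilon\lambda^{3/2})$. Error $1/3$ then requires $n\gtrsim\sqrt m/(\epsilon\sigma)$ for every $\lambda$. Removing the factor $\sqrt m$ from the calibration would still leave $n\gtrsim1/(\epsilon\sigma)$.

## 5 An Optimal Dependence Score

We now match Theorem 2. The score uses a single set of $n$ records. It computes a residual only where the positions of the inputs guarantee that the interpolation error is far below the noise level.

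### 5.1 Local Residuals

Let $\kappa\in(0,\frac12]$ be a small constant.

**Definition 3.** A tuple $(a_0,\dots,a_q)$ with distances $d_i=|a_i-a_0|$ is **tight** if

$$0<d_i\le\kappa d_{i+1}\quad(1\le i<q),\qquad d_1\cdots d_{q-1}\,d_q^{\,s-q+1}\le\kappa\sigma .$$

Given inputs $\mathbf a$ and responses $\mathbf b$, divide the input axis into cells $[j/n,(j+1)/n)$. Call a cell **active** if it contains exactly $q+1$ inputs and these, listed in order of their indices, form a tight tuple.

In an active cell, relabel the records $(a_0,b_0),\dots,(a_q,b_q)$. Let $\hat f$ be the polynomial of degree less than $q$ through the last $q$ of them. The residual of the cell is $r=b_0-\hat f(a_0)$. Define

$$S(\mathbf a,\mathbf b)=\sup_{t\ge0}\ \min_{\bar p\in[0,1]}\ \max_A\ \Big|\sum_{\text{active }j\in A}\big(\mathbf 1\{|r_j|\le t\}-\bar p\big)\Big|,$$

where $A$ ranges over sets of consecutive cells. The score is large when the size of the residuals depends on their location. It is computable in polynomial time, because at most $n+1$ thresholds matter and each gives a linear program in two variables.

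> **Algorithm 1: Private ANM inference at low noise**
>
> 1. **Input:** $n$ records $(\mathbf x,\mathbf y)$, a budget $\epsilon$, and a lower bound $\sigma$ on the noise level.
> 2. Compute $S_{X\to Y}=S(\mathbf x,\mathbf y)$ and $S_{Y\to X}=S(\mathbf y,\mathbf x)$.
> 3. Add independent Laplace noise of scale $4/\epsilon$ to each score.
> 4. **Return** the noisy scores and the direction with the smaller one.

### 5.2 Privacy and Utility

**Theorem 4.** *Algorithm 1 is $(\epsilon,0)$-private on all inputs.*

*Proof.* Replacing a record affects at most two cells. A cell contributes $0$, $-\bar p$ or $1-\bar p$ to each sum, so each sum changes by at most $2$. Suprema and minima preserve this bound. The pair of scores thus has $\ell_1$ sensitivity at most $4$. ∎

**Theorem 5.** *There are $\kappa,\sigma_0\in(0,\frac12]$, depending only on $s$ and $L$, with the following property. If $\sigma\le\tau\le\sigma_0$ and the records are drawn from a member of $\mathcal P_{X\to Y}(\tau)$, then*

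$$\Pr\big[S_{Y\to X}-S_{X\to Y}\ge cM(n)\big]\ge1-Ce^{-cM(n)}.$$

*For $\epsilon\le1$, Algorithm 1 returns the wrong direction with probability at most $Ce^{-c\epsilon M(n)}$. The same holds with the variables exchanged.*

The proof is in Appendix B. Here $M$ is computed from the input $\sigma$, and the true noise level $\tau$ need not be known. A user can set $\sigma$ to the smallest value for which the error bound is acceptable.

## 6 Results

We now combine the two bounds.

**Theorem 6.** *Let $\sigma\le\sigma_0$.*

1. *For pure privacy budgets $\epsilon_{\rm tr},\epsilon_{\rm te}\in(0,1]$, put $\mathcal E=\epsilon_{\rm tr}M(n)+\epsilon_{\rm te}M(m)$. The optimal error lies between $ce^{-C\mathcal E}$ and $Ce^{-c\mathcal E}$.*
2. *If both sets must be $(\epsilon,\delta)$-private, with $0<\epsilon\le1$ and $0\le\delta\le\epsilon$, then the total number of records necessary and sufficient for error $1/3$ is of order*

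$$n^*(\sigma,\epsilon)=\frac1\epsilon+\Big(\epsilon\sigma\log^{k-1}(e+\epsilon^s/\sigma)\Big)^{-1/(s+1)}.$$

*Without privacy it is of order $n^*(\sigma,1)$.*

*Proof.* The lower bounds come from Theorem 2. For the upper bounds, run Algorithm 1 on the set with the larger value of $\epsilon M$, using $\epsilon=1$ in the non-private case.

By (1), $M(n)+M(m)\asymp M(n+m)$, and a constant factor in $M$ corresponds to a constant factor in sample size. It remains to check that $\epsilon M(n^*)\asymp1$. Put $t=\epsilon^s/\sigma$ and

$$z=\epsilon n^*=1+\big(t/\log^{k-1}(e+t)\big)^{1/(s+1)},$$

so that $\epsilon M(n^*)=z\,\psi(z^s/t)$. For bounded $t$, both factors are of order one. For large $t$ we have $\log(t/z^s)\asymp\log t$, and the product is of order $z^{s+1}t^{-1}\log^{k-1}t\asymp1$. ∎

**The cost of privacy.** If $\sigma\le\epsilon^{2s}$, then $n^*(\sigma,\epsilon)\asymp\epsilon^{-1/(s+1)}n^*(\sigma,1)$. For twice differentiable functions, privacy costs only the cube root of $1/\epsilon$.

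**Public records.** Suppose the test set is public. By Theorem 2, error $1/3$ still requires $n\gtrsim n^*(\sigma,\epsilon)$ or $m\gtrsim n^*(\sigma,1)$. Up to constants, a public set helps only when it is large enough to settle the question alone. The same is true of a public training set.

**Direction before regression.** Appendix A.3 shows that if $\eta=n^s\sigma\le1$, then every estimator $\hat f$ built from the $n$ training records of $D^\to$ satisfies

$$\Pr\big[|\hat f(U)-f(U)|\le\sigma\big]\le C\eta\log^k(e/\eta)\tag{2}$$

at a fresh input $U$. At $n\asymp n^*(\sigma,\epsilon)$, the right side tends to zero as $\sigma/\epsilon^s\to0$. The direction is then found privately while, for every regression method, almost all held-out predictions miss by more than the noise level.

## 7 Conclusion

At low noise, the $\Omega(1/(\epsilon\sigma))$ records required by the private HSIC procedure can be reduced to roughly $(\epsilon\sigma)^{-1/(s+1)}$, and no private algorithm can do better. The bounds are tight up to constants for every $s>1$, including the logarithmic factor. The constants in the upper bound come partly from a compactness argument and are not explicit. Finding their dependence on the degree of non-linearity, and treating several variables, are natural next steps.

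## Appendix A: Proof of Theorem 1

### A.1 Hiding One Record

Let $R\in\{n,m\}$ and $\eta=R^s\sigma$. For $x\in J$ and a finite list $Z$ of points, let $v_1\le\dots\le v_{k+1}$ be the $k+1$ smallest of the numbers $\min(1,R|x-z|)$, $z\in Z$, padded with ones if necessary. Put

$$\Gamma=v_1\cdots v_k\,v_{k+1}^{\theta-k},\qquad T_R(x,Z)=\min(1,\eta^2/\Gamma^2)+\sigma^\beta\min(1,\eta/\Gamma).$$

**Lemma 1.** *Let $Y$ be either $f(x)+\sigma N$ or $f(x-\sigma N)$. The total variation distance between the laws of $(f|_Z,Y)$ and $(f|_Z,f(x))$ is at most $CT_R(x,Z)$.*

*Proof.* We may assume $\Gamma>\eta$, since otherwise $T_R\ge1$.

*A direction invisible on $Z$.* Put $\rho=v_{k+1}/R$. Choose $j\ge1$ with $h=2^{-j}/R\in(\rho/4,\rho/2]$, and choose $l$ with $|x-lh|\le h/2$. In the series of resolution $R$, block $(j,l)$ is supported within distance $3h/2<\rho$ of $x$.

The points of $Z$ at distance less than $\rho$ from $x$ are $z_1,\dots,z_r$ with $r\le k$. They satisfy $R|x-z_i|=v_i$, and $v_i=v_{k+1}$ for $r<i\le k$.

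View $\prod_{i\le r}(y-z_i)/h$ as a polynomial in $y/h-l$. Its roots have modulus at most $5$, so its coefficient vector has norm $b\in[1,6^k]$. Let $\mathbf e\in\mathbb R^{k+1}$ be that vector divided by $b$. Adding $\mathbf e$ to the block adds to $f$ the function

$$u(y)=c_0R^{-s}2^{-j\theta}b^{-1}\chi(y/h-l)\prod_{i\le r}\frac{y-z_i}{h}.$$

This function vanishes on $Z$, has $\|u\|_s\le1$, and satisfies

$$|u(x)|\ge cR^{-s}v_{k+1}^\theta\prod_{i\le k}\frac{v_i}{v_{k+1}}=cR^{-s}\Gamma.\tag{3}$$

*Reduction to a line.* Write $\xi_{j,l}=\xi^\perp+t\mathbf e$ with $\xi^\perp\perp\mathbf e$, and correspondingly $f=f_1+tu$. Fix $\xi^\perp$ and all other blocks. This fixes $f_1$ and $f|_Z$. The unnormalized density of $t$ is $\phi(t)=\pi(\xi^\perp+t\mathbf e)$. It is supported in $[-1,1]$ and has $C^2$ norm at most $C$.

The map $y\mapsto(y-f_1(x))/u(x)$ sends $f(x)$ to $t$ and $Y$ to $A_0+(1+A_1)t$. For the first choice of $Y$, we have $A_0=\sigma N/u(x)$ and $A_1=0$. For the second,

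$$A_0=\frac{f_1(x-\sigma N)-f_1(x)}{u(x)},\qquad A_1=\frac{u(x-\sigma N)-u(x)}{u(x)}.$$

In neither case do $A_0,A_1$ depend on $t$. The functions $f_1$ and $u$ have bounded, $\beta$-Hölder derivatives on $\mathbb R$. Since $\mathbb EN=0$ and $\mathbb EN^2\le1$, Taylor's formula and (3) give

$$|\mathbb EA_0|+|\mathbb EA_1|\le C\sigma^\beta\eta/\Gamma,\qquad \mathbb E(A_0^2+A_1^2)\le C\eta^2/\Gamma^2.\tag{4}$$

*Second-order expansion.* Let $\mu_A$ be the image of $\phi(t)\,dt$ under $t\mapsto A_0+(1+A_1)t$. In the total variation norm of signed measures,

$$\big\|\mu_A-\big(\phi-A_0\phi'-A_1(t\phi)'\big)dt\big\|\le C(A_0^2+A_1^2).$$

If $|A_0|,|A_1|\le\frac12$, this is Taylor's formula for the density $\phi\big(\frac{t-A_0}{1+A_1}\big)/(1+A_1)$, which is supported in $[-2,2]$. Otherwise it follows from the triangle inequality.

Average over $N$ and apply (4). Then integrate over $\xi^\perp$ in the unit ball and average over the other blocks. The resulting bound is $C(\sigma^\beta\eta/\Gamma+\eta^2/\Gamma^2)=CT_R(x,Z)$. ∎

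**Lemma 2.** *Let $Z$ consist of at most $2R$ independent uniform points of $J$. For every $x\in J$,*

$$\mathbb E\,T_R(x,Z)\le C\psi(\eta).$$

*If $R\ge m$ and $K$ counts the points of $Z$ within distance $1/m$ of $x$, then also $\mathbb E[K\,T_R(x,Z)]\le C(R/m)\psi(\eta)$.*

*Proof.* Suppose $\Gamma\le t<1$. Then, for some $1\le r\le k+1$, there is an ordered $r$-tuple of points of $Z$, with distinct indices, whose scaled distances $w_i=R|x-z_i|$ lie in $[0,1]$ and satisfy

$$w_1\cdots w_r\le t\quad(r\le k),\qquad\text{or}\qquad w_1\cdots w_k\,w_{k+1}^{\theta-k}\le t\quad(r=k+1).$$

The first region has volume at most $\psi(t)$. The second has volume

$$\int_0^1\psi(tw^{k-\theta})\,dw\le\frac{\psi(t)}{k+1-\theta}.$$

There are at most $(2R)^r$ tuples, and each $w_i$ has density at most $2/R$. Given the points of any one tuple, $K$ has mean at most $k+1+4R/m$. A union bound therefore yields

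$$\Pr[\Gamma\le t]\le C\psi(t),\qquad \mathbb E[K\mathbf 1\{\Gamma\le t\}]\le C(R/m)\psi(t),\tag{5}$$

the second for $R\ge m$. Both bounds are immediate for $t\ge1$.

If $\eta\ge1$, the lemma follows from $T_R\le2$. If $\eta\le1$, then (5) and concavity give

$$\mathbb E\min(1,\eta^2/\Gamma^2)\le\int_0^1C\psi(\eta/\sqrt y)\,dy\le2C\psi(\eta),$$

$$\mathbb E\min(1,\eta/\Gamma)\le\eta+\int_\eta^1C\psi(\eta/y)\,dy\le C\psi(\eta)\log(e/\eta).\tag{6}$$

Since $\eta\ge\sigma$, we have $\sigma^\beta\log(e/\eta)\le C$. This proves the first claim. The same integrals with the weight $K$ prove the second. ∎

### A.2 Removing the Noise

The two sets play symmetric roles, so assume $n\ge m$. Starting from $D^\to$ or $D^\leftarrow$, replace the records one at a time by the noiseless records $(U_i,f(U_i))$. Both sequences end at the same dataset. It therefore suffices to bound the change in $\mathbb EG$ at each step.

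Consider step $i$, and let $\Delta$ be the sensitivity to record $i$. In the sequence from $D^\leftarrow$, the pairs $(U_i+\sigma N_i,N_i)$ and $(U_i,N_i)$ are within total variation distance $\sigma\mathbb E|N|\le\sigma$. Both are independent of $f$ and of the other draws. We may thus first replace $z_i^\leftarrow$ by $(U_i,f(U_i-\sigma N_i))$, at a cost of at most $\Delta\sigma$. These costs sum to at most $\Delta_{\rm tr}M(n)+\Delta_{\rm te}M(m)$, because $\psi(R^s\sigma)\ge\sigma$.

Now condition on $U_i=x$ and on $(U_j,N_j)_{j\ne i}$, and let $Z=(U_j)_{j\ne i}$. All other records are determined by $f|_Z$. So $G=F(f|_Z,y)$ for some function $F$, where $y$ is the second coordinate of record $i$. We must compare $y=Y$ with $y=f(x)$, as in Lemma 1.

*Training records.* Subtracting $F(f|_Z,0)$ does not affect the comparison, and it leaves a function bounded by $\Delta_{\rm tr}$. By Lemma 1 the conditional cost is at most $C\Delta_{\rm tr}T_n(x,Z)$. By Lemma 2 its mean is at most $C\Delta_{\rm tr}\psi(n^s\sigma)$.

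*Test records.* Let $F_1$ be the value of $G$ after every training record $j$ with $|U_j-x|<1/m$ has been replaced by $(0,0)$. Then $|F-F_1|\le\Delta_{\rm tr}K$. By Lemma 1 with $R=n$, the part $F-F_1$ costs at most $C\Delta_{\rm tr}K\,T_n(x,Z)$.

The function $F_1$ depends only on $y$ and $f|_{Z'}$, where $Z'$ omits the replaced points. It varies by at most $\Delta_{\rm te}$ with $y$. By Lemma 1 with $R=m$, it costs at most $C\Delta_{\rm te}T_m(x,Z')$. The training points left in $Z'$ are at distance at least $1/m$ from $x$. Hence $T_m(x,Z')=T_m(x,Z_{\rm te})$, where $Z_{\rm te}$ lists the other $m-1$ test points.

By Lemma 2, the mean cost of a test record is at most

$$C\Delta_{\rm tr}\frac nm\psi(n^s\sigma)+C\Delta_{\rm te}\psi(m^s\sigma).$$

Summing over the $n$ training records and $m$ test records proves Theorem 1. ∎

### A.3 Proof of (2)

Condition on $U=x$, the training inputs $Z$, the training noise, and the estimator's internal randomness. Take $R=n$ and write $f=f_1+tu$ as in Lemma 1, where the construction of $u$ needs only $\Gamma>0$.

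The training records do not depend on $t$. So $|\hat f(x)-f(x)|\le\sigma$ confines $t$ to an interval of length $2\sigma/|u(x)|$. By (3) and the boundedness of $\pi$, the conditional probability of this event is at most $C\min(1,\eta/\Gamma)$. Now apply (6). ∎

## Appendix B: Proof of Theorem 5

### B.1 Tight Tuples

**Lemma 3.** *For a tight tuple, the residual is $r=\sum_{i=0}^qw_ib_i$, where the weights depend only on the inputs and satisfy*

$$w_0=1,\qquad|w_1+1|\le C\kappa,\qquad|w_i|\le C\kappa\quad(i\ge2).$$

*Moreover, $|\sum_iw_ih(a_i)|\le\|h\|_s\,\kappa\sigma$ for every function $h$ on an interval containing the tuple.*

*Proof.* For $i\ge1$, Lagrange's formula gives $w_i=-\prod_{j\ge1,\,j\ne i}\frac{a_0-a_j}{a_i-a_j}$. A factor has modulus at most $2\kappa$ if $j<i$, and at most $2$ if $j>i$. This bounds $w_i$ for $i\ge2$. The bound on $w_1$ follows from $\sum_{i=0}^qw_i=0$.

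The sum $\sum_iw_ih(a_i)$ equals the divided difference $h[a_0,\dots,a_q]$ times $\prod_{i\ge1}(a_0-a_i)$. Let $d\ge d_q$ be the diameter of the tuple. By the recursion for divided differences and their mean value theorem, there are $y,y'$ in the convex hull of the tuple with

$$|h[a_0,\dots,a_q]|=\frac{|h^{(q-1)}(y)-h^{(q-1)}(y')|}{(q-1)!\,d}\le\|h\|_s\,d^{\,s-q}\le\|h\|_s\,d_q^{\,s-q}.$$

Multiply by $d_1\cdots d_q$ and use tightness. ∎

Let $\omega$ be the probability that $q+1$ independent uniform points of one cell form a tight tuple, and put $\mu=n\omega$. We claim that

$$\mu\ge c_\kappa M(n),\tag{7}$$

where $c_\kappa>0$ depends only on $\kappa$ and $s$.

To see this, place $a_0$ in the left half of the cell and set $a_i=a_0+\kappa^{q-i+1}v_i/(2n)$. The tuple is tight whenever $0<v_1\le\dots\le v_q\le1$ and $v_1\cdots v_k\le n^s\sigma$. These $v$ have volume at least $\psi(n^s\sigma)/q!$, because the product of the $k$ smallest of $q$ uniform variables is at most the product of the first $k$. A change of variables gives (7).

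### B.2 The Causal Direction

**Lemma 4.** *There is $C_1=C_1(s,L)$ such that, for every $\zeta\in(0,1)$ and $\kappa\le c\zeta^2$,*

$$\Pr[S_{X\to Y}>C_1\zeta\mu]\le(C/\zeta)\,e^{-\zeta^2\mu}.$$

*Proof.* The expected number of index sets of size $q+1$ whose inputs lie in one cell and form a tight tuple is at most

$$n^{q+1}\cdot2n\cdot(L/n)^{q+1}\omega=2L^{q+1}\mu .$$

Let $Q$ be the number of active cells. These cells use disjoint index sets, so independence and a union bound give $\Pr[Q\ge j]\le(2L^{q+1}\mu)^j/j!$, as in [7]. Put $Q_0=2e^2L^{q+1}\mu$. Taking $j=\lceil Q_0\rceil$ shows that $Q\le Q_0$ except with probability $e^{-\mu}$.

Condition on inputs $\mathbf x$ with $Q\le Q_0$. The residuals are then independent. By Lemma 3 and $\sigma\le\tau$, each satisfies

$$|r/\tau-(N_0-N_1)|\le C\kappa\Big(1+\sum_{i=0}^q|N_i|\Big).$$

The distribution function $F$ of $|N_0-N_1|$ is $2L$-Lipschitz, and $\Pr[|N|>\kappa^{-1/2}]\le2L\sqrt\kappa$. The distribution function of $|r|/\tau$ is therefore uniformly within $C\sqrt\kappa\le\zeta$ of $F$.

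Fix $t$. By Hoeffding's maximal inequality, all partial sums of the centered indicators $\mathbf 1\{|r_j|\le\tau t\}$ have modulus at most $\zeta Q_0$, except with probability $2e^{-2\zeta^2Q_0}$. On this event,

$$\max_A\Big|\sum_{\text{active }j\in A}\big(\mathbf 1\{|r_j|\le\tau t\}-F(t)\big)\Big|\le3\zeta Q_0 .$$

Apply this at $O(1/\zeta)$ thresholds, from $0$ to $\infty$, between which $F$ increases by at most $\zeta$. By monotonicity the bound holds for all $t$ with $4\zeta Q_0$ on the right. Choosing $\bar p=F(t)$ gives $S_{X\to Y}\le4\zeta Q_0$. ∎

### B.3 The Reverse Direction

We use the density $p_Y(y)=\tau^{-1}\int p(x)\varphi((y-f(x))/\tau)\,dx$ and the conditional laws given by Bayes' formula.

**Lemma 5.** *There is $\gamma=\gamma(s,L)>0$ such that the following holds whenever $\kappa\le\gamma$ and $\sigma\le\tau\le\gamma$. For each member of $\mathcal P_{X\to Y}(\tau)$ there are intervals $A,B$ of length at least $\gamma$ and numbers $t,p_0$ such that:*

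1. *$\gamma\le p_Y\le1/\gamma$ on $A\cup B$.*
2. *Condition $q+1$ independent records on $Y_i=y_i$, where $(y_0,\dots,y_q)$ is tight, and let $r=\sum_iw_iX_i$. Then $\Pr[|r|\le t]\ge p_0+\gamma$ if the tuple lies in $A$, and $\Pr[|r|\le t]\le p_0-\gamma$ if it lies in $B$.*

*Proof.* Otherwise there are counterexamples, indexed by $\nu$, with $\gamma_\nu\to0$ and hence $\kappa_\nu,\tau_\nu\to0$. We show that along a subsequence the conclusions hold with a fixed $\gamma>0$. This is a contradiction, since the conclusions weaken as $\gamma$ decreases.

Each $I_\nu$ has length at least $1/L$. Identify these intervals affinely and apply the Arzelà–Ascoli theorem. Along a subsequence, $I_\nu\to I$, $p_\nu\to p$ uniformly, and $f_\nu\to f$ in $C^1$, with $f'$ non-constant. The common tail bound lets us assume also that the noise laws converge weakly. Their limit $N$ has a density bounded by $L$.

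*Local limits.* Call $y^*\in f(I)$ regular if it is the image of neither an endpoint of $I$ nor a zero of $f'$. The regular values form an open set, which has full measure in $f(I)$ by Sard's theorem. A regular $y^*$ has finitely many preimages $x_1<\dots<x_\ell$.

For some $\rho>0$ and all large $\nu$, the preimage under $f_\nu$ of $V=[y^*-\rho,y^*+\rho]$ consists of $\ell$ disjoint intervals. Each is mapped onto $V$ with derivative bounded away from zero, uniformly in $\nu$. The inverse branches $g_{\nu,j}$ converge in $C^1$ to the inverse branches $g_j$ of $f$, and $\sup_\nu\|g_{\nu,j}\|_s<\infty$.

Let $y_\nu\to y^*$. After the substitution $z=(y_\nu-f_\nu(x))/\tau_\nu$, branch $j$ contributes

$$\int h_{\nu,j}(y_\nu-\tau_\nu z)\,\varphi_\nu(z)\,dz,\qquad h_{\nu,j}=\mathbf 1_V\cdot p_\nu(g_{\nu,j})\,|g_{\nu,j}'|,$$

to $p_Y(y_\nu)$. The remaining $x$ contribute at most $4L\tau_\nu/\rho^2$ for large $\nu$.

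For each $z$, the value $h_{\nu,j}(y_\nu-\tau_\nu z)$ converges boundedly to $h_j=p(x_j)/|f'(x_j)|$. Since $\varphi_\nu(z)\le L/(1+z^2)$, dominated convergence gives

$$\int|h_{\nu,j}(y_\nu-\tau_\nu z)-h_j|\,\varphi_\nu(z)\,dz\to0.$$

Thus $p_Y(y_\nu)\to\sum_jh_j>0$. Furthermore, given $Y=y_\nu$, the joint law of the branch and the noise is within $o(1)$ in total variation of a product law. Under that product, branch $j$ has probability proportional to $h_j$ and the noise has density $\varphi_\nu$.

Now take any tight tuples converging to $y^*$. Lemma 3 and $|X_i|\le1$ give $r=X_0-X_1+o(1)$. Hence, in distribution,

$$|r|\ \Rightarrow\ |x_j-x_{j'}|,\tag{8}$$

where $j,j'$ are independent random branches.

If $\ell=1$, then with probability tending to one,

$$X_i=g_{\nu,1}(y_i-\tau_\nu N_i)=g_{\nu,1}(y_i)-\tau_\nu N_i\big(1/f'(x_1)+o_P(1)\big).$$

By Lemma 3, $\sum_iw_ig_{\nu,1}(y_i)=o(\tau_\nu)$. With $N'$ an independent copy of $N$, it follows that

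$$|r|/\tau_\nu\ \Rightarrow\ |N-N'|/|f'(x_1)|.\tag{9}$$

*Two different limits.* Suppose first that some regular $y^*$ has $\ell\ge2$. The derivatives of $f$ at the consecutive preimages $x_1,x_2$ have opposite signs, so $g_2-g_1$ is strictly monotone near $y^*$. Choose a nearby regular $y^{**}$ at which $g_2-g_1$ differs from all the numbers $|x_j-x_{j'}|$. The limit laws (8) at $y^*$ and $y^{**}$ then have different supports.

Suppose instead that every regular value has one preimage. Then $f$ is monotone, since otherwise a whole interval of values would have at least two preimages each. As $f'$ is continuous and non-constant, there are interior points with $0<|f'(x^*)|<|f'(x^{**})|$. By monotonicity, their images $y^*,y^{**}$ have no other preimages and are regular. The limit laws (9) at these two values differ, since $|N-N'|>0$ almost surely.

*Conclusion.* In either case, choose a common continuity point $t_0$ at which the two limiting distribution functions differ. Exchanging $y^*$ and $y^{**}$ if necessary, write their values as $p_0+2\gamma$ and $p_0-2\gamma$ with $\gamma>0$. Put $t=t_0$ in the first case and $t=t_0\tau_\nu$ in the second.

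The limits above hold for every sequence of points or tight tuples converging to $y^*$ or $y^{**}$, along every subsequence. So there are fixed neighborhoods $A$ of $y^*$ and $B$ of $y^{**}$ on which, for all large $\nu$, conclusion 2 holds and $p_Y$ is within a factor of two of its limit. Decreasing $\gamma$ gives all the conclusions, and hence the contradiction. ∎

### B.4 Completing the Proof

Take $\sigma_0=\min(\gamma,\frac12)$ and $\kappa\le\sigma_0$. Since $M(n)\le n$, we may assume that $n$ exceeds a large constant, by enlarging $C$ in the theorem.

Take $A,B,t,p_0$ from Lemma 5. At least $\gamma n/2$ cells of the $y$-axis lie inside $A$. Each has probability between $\gamma/n$ and $1/(\gamma n)$, so it holds exactly $q+1$ records with probability at least $c$. One record changes the number of such cells by at most two. By McDiarmid's inequality, there are at least $cn$ of them, except with probability $e^{-cn}$.

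Given which records fall in which cells, these cells are active independently, each with probability at least $\gamma^{2(q+1)}\omega$. By Chernoff's bound and $\mu\le n$, the interval $A$ contains at least $c_2\mu$ active cells, except with probability $2e^{-c\mu}$. The same holds for $B$. The constant $c_2$ does not depend on $\kappa$.

Given $\mathbf y$, the residuals are independent. By Lemma 5 and Hoeffding's inequality, except with probability $2e^{-c\mu}$, the fraction with $|r|\le t$ is at least $p_0+\gamma/2$ in $A$ and at most $p_0-\gamma/2$ in $B$. Every $\bar p$ differs from one of these fractions by at least $\gamma/2$. Therefore

$$S_{Y\to X}\ge c_3\mu,\qquad c_3=\gamma c_2/2 .$$

Now fix $\zeta\in(0,1)$ with $C_1\zeta\le c_3/2$, and then fix $\kappa\le\sigma_0$ small enough for Lemma 4. By that lemma and (7),

$$S_{Y\to X}-S_{X\to Y}\ge c_3\mu/2\ge cM(n),$$

except with probability $Ce^{-cM(n)}$.

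To reverse this margin, one of the two Laplace variables must have modulus at least $cM(n)/2$. This has probability at most $2e^{-c\epsilon M(n)/8}$. For $\epsilon\le1$, the total error is therefore at most $Ce^{-c\epsilon M(n)}$. ∎
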